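# sStatistics: unfolding nonlinear functions of the pure samples, and the exact price of doing so

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The sPlot technique reproduces, on average, the histogram that each species of a mixed sample would give on its own. This paper extends that result to every statistic of the separated samples that grows at most exponentially with the number of events. The setting is that of sPlot: a Poisson sample, known and linearly independent discriminating shapes, and a control variable independent of the discriminating variable within each species. For weights fixed in advance, the estimator is exactly unbiased and its variance is computed exactly. When the weights are tuned to the true local composition, assumed positive, no unbiased estimator has a smaller variance.*

*Suppose instead that the composition is only known to lie in a closed convex set with non-empty interior, possibly the whole simplex. One inequality on the sPlot covariance matrix then decides whether the mixed sample can replace an ideal selection with given efficiencies. If it holds, every square-integrable statistic is matched in mean with no larger variance. If it fails, and the control variable has infinitely many possible values, some problem is solved almost perfectly by the selection and almost never from the mixed sample. The admissible efficiencies can lie beyond the reach of any cut. Evaluating the estimator may take exponential time.*

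## 1 Introduction

A data sample often merges several species of events, which a discriminating variable $y$ separates only in part. Pivk and Le Diberder [1] (see also Barlow [2]) showed how to recover the distribution of a control variable $x$ for each species. A histogram filled with their sWeights has the right mean, and its variance is given by the sum of the squared weights. They also argued that the method is optimal.

Later work supplied weights for sums of factorizing terms [3, 4], asymptotically efficient weights [5], and the asymptotic covariance of weighted fits [3, 6]. The identity method [7] recovers the moments of the species counts. These results concern linear, polynomial or asymptotically linear statistics. A pure sample, however, can be passed to any analysis: a fit to a few events, a search for clusters, or the training of a classifier. I know of no earlier finite-sample guarantee for background subtraction in that generality.

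This paper provides one, under the assumptions of [1] recalled in Section 2. Section 3 examines random sorting of the events, which is insufficient but suggests the right formula. Section 4 contains the results.

- For fixed square-integrable weights and any statistic of at most exponential growth, Theorems 1 and 2 give the exact mean, the exact variance and an unbiased estimate of that variance. For a histogram they reduce to the formulas of [1].
- Theorem 3 shows that weights tuned to the true, positive, local composition give the smallest variance among unbiased estimators.
- Theorem 4 computes the exact worst case over bounded statistics of one output sample.
- Theorem 5 needs no knowledge of the true composition beyond a convex set containing it. It characterizes the ideal selections that the mixed sample can replace without any loss in variance.

Appendix A works through a cut-and-count example, and Appendix B extends Theorem 5 to tests and other losses. Borrowed ideas are credited where they are used.

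## 2 Basics and definitions

### 2.1 The mixed sample

There are $K$ species, and $x$ and $y$ range over standard Borel spaces. The densities $f=(f_1,\dots,f_K)^T$ of $y$ are known and linearly independent. The events of species $i$ form a Poisson process with intensity $N_i\mathbf M_i(dx)f_i(y)\,dy$, independently for different $i$.

A *model* is a choice of yields $N_i\ge0$ and probability distributions $\mathbf M_i$. No smoothness is assumed. Write

$$\mu=\sum_iN_i\mathbf M_i,\qquad N_i\mathbf M_i(dx)=\theta_i(x)\,\mu(dx),\qquad g_\theta=\theta\cdot f .$$

The probability vector $\theta(x)$ is the *local composition*. The observed sample $\omega=\{(x_e,y_e)\}_{e=1}^N$ is Poisson with intensity $\Lambda=g_{\theta(x)}(y)\,\mu(dx)\,dy$.

For any vector $\theta$ with positive entries, define

$$\mathbf V(\theta)^{-1}=\int\frac{ff^T}{g_\theta}\,dy,\qquad \mathcal P_\theta=\frac{\mathbf V(\theta)f}{g_\theta}, \tag{1}$$

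discarding the points where $f=0$. At $\theta=(N_1,\dots,N_K)$ these are the covariance matrix and the sWeights of [1], evaluated at the true yields. The function $\mathcal P_\theta$ is bounded and satisfies $\int\mathcal P_\theta f^T=I$ and $\int\mathcal P_\theta\mathcal P_\theta^Tg_\theta=\mathbf V(\theta)$. Expanding the square shows that

$$\int wf\,dy=b\quad\Longrightarrow\quad\int w^2g_\theta\,dy=b^T\mathbf V(\theta)b+\int(w-b\cdot\mathcal P_\theta)^2g_\theta\,dy . \tag{2}$$

The matrix $\mathbf V(\theta)$ is homogeneous of degree one and increasing in $\theta$ for the positive semidefinite order $\preceq$. In particular it is bounded on the simplex.

### 2.2 Ideal selections

Let $\varepsilon$ be an $m\times K$ matrix with non-negative entries and column sums at most one. Put $\varepsilon_{0i}=1-\sum_{n=1}^m\varepsilon_{ni}$. An *ideal selection* knows the species $i$ of each event. It sends the event to output $n$ with probability $\varepsilon_{ni}$, or drops it with probability $\varepsilon_{0i}$.

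The resulting *ideal sample* $\xi$ consists of points $(x,n)$ and is Poisson with intensity $(\varepsilon\theta(x))_n\,\mu(dx)$. The choice $\varepsilon=I$ separates all species perfectly. The choice $m=1$, $\varepsilon=(t,0,\dots,0)$ gives a pure signal sample with efficiency $t$.

A *statistic* is a measurable function $F(\xi)$ of a finite sample. It is *tame* if it is real and $|F(\xi)|\le A^{|\xi|+1}$ for some constant $A\ge1$, where $|\xi|$ is the number of points. Bounded statistics and polynomials in bin contents are tame. The aim is to estimate $\mathbb EF(\xi)$ from $\omega$.

### 2.3 Identities for Poisson samples

Let $\zeta$ be a Poisson process with finite intensity $\lambda$. Write $D_zG(\zeta)=G(\zeta+z)-G(\zeta)$ for the effect of adding a point $z$. Define the symmetric kernels

$$G_k(z_1,\dots,z_k)=\mathbb E\,D_{z_1}\cdots D_{z_k}G(\zeta),\qquad G_0=\mathbb EG .$$

Three standard facts [8] are used. For square-integrable $G$ and $H$, the Fock space representation is

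$$\mathbb E\,GH=\sum_{k\ge0}\frac1{k!}\int G_kH_k\,d\lambda^k . \tag{3}$$

For integrable $u$,

$$\mathbb E\prod_{z\in\zeta}u(z)=\exp\int(u-1)\,d\lambda . \tag{4}$$

For $R\ge0$, the multivariate Mecke equation is

$$\mathbb E\sum_{S\subset\zeta,\ |S|=j}R(S,\zeta\setminus S)=\frac1{j!}\int\mathbb E\,R(\{z_1,\dots,z_j\},\zeta)\,d\lambda^j . \tag{5}$$

## 3 First step: sorting the events at random

Inserting an sPlot into a nonlinear formula does not preserve the mean. If a pure bin count $k$ has mean $s$, then $k(k-1)$ has mean $s^2$. If the sPlot content of the bin has variance $v$, the same formula applied to it has mean $s^2+v-s$.

A better attempt is a *cut*, possibly randomized, which sends each event to output $n$ with a probability $p_n(y)$. If $\int p_nf_i\,dy=\varepsilon_{ni}$, the sorted sample has exactly the law of $\xi$, and any statistic can be applied to it. But few matrices $\varepsilon$ arise in this way. If $f_2\ge\gamma f_1$ for some $\gamma>0$, every cut has $\varepsilon_{n2}\ge\gamma\varepsilon_{n1}$, so none gives a pure signal sample.

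The average of $F$ over the random sorting is a polynomial in the numbers $p_n(y_e)$. This polynomial remains meaningful when some of them are negative.

## 4 The sStatistic technique

### 4.1 The formalism

A *weight for $\varepsilon$* is a measurable function $p(x,y)\in\mathbb R^m$ such that

$$\int p(x,y)f(y)^T\,dy=\varepsilon\quad\text{for every }x. \tag{6}$$

Put $p_0=1-\sum_{n=1}^mp_n$. For example, $p=\varepsilon\mathcal P_\theta$ is a bounded weight for any positive $\theta$, whether or not $\theta$ is the true composition. The *sStatistic* of $F$ is

$$\boxed{\ {}_sF(\omega)=\sum_{n_1,\dots,n_N=0}^m\ \prod_{e=1}^Np_{n_e}(x_e,y_e)\ F\big(\{(x_e,n_e):n_e\ne0\}\big)\ } \tag{7}$$

Thinning with "probabilities" outside $[0,1]$ goes back at least to Good and Toulmin [9]. The identity method [7] performs a related inversion for moments of counts.

Throughout Sections 4.1 and 4.2, $F$ is tame and $p$ is a fixed weight with $\int|p|^2d\Lambda<\infty$. A bounded weight meets this condition in every model.

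**Theorem 1.** *The sStatistic is square integrable. Conditionally on the control values and the true species of all events, it has the same mean as $F(\xi)$. In particular,*

$$\mathbb E\,{}_sF(\omega)=\mathbb EF(\xi). \tag{8}$$

*Proof.* Since $|{}_sF|\le A\prod_e\big(A\sum_{n=0}^m|p_n(x_e,y_e)|\big)$, square integrability follows from Eq. (4). Given the $x_e$ and the species $i_e$, the $y_e$ are independent with densities $f_{i_e}$. By Eq. (6), the product in Eq. (7) has conditional mean $\prod_e\varepsilon_{n_ei_e}$. This is the probability that the ideal selection makes the assignment $(n_1,\dots,n_N)$. ∎

For $\varepsilon=I$, the conditional mean is the value of $F$ on the true separated samples.

Theorem 1 also allows fitted yields. List the events in random order, and choose the weight of event $e$ from events $1,\dots,e-1$, subject to Eq. (6) and a fixed bound. Integrating over $y_N,y_{N-1},\dots$ in turn gives the same conclusion. The variance results below are for fixed weights.

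### 4.2 Properties

#### 4.2.1 Normalization and merging

The map $F\mapsto{}_sF$ is linear. It preserves constants because $\sum_{n=0}^mp_n=1$. If $F$ does not distinguish two outputs, they can be merged by adding their weights.

If $F$ counts the points of output $n$ in a bin, Eq. (7) collapses to $\sum_{e\in\text{bin}}p_n(x_e,y_e)$. With $\varepsilon=I$ and the sWeights, this is the sPlot, and Eq. (8) is the main result of [1].

Conversely, let $T(\omega)$ be any tame function of the observed sample. Averaging $T$ over the $y_e$, given the control values and species, gives a tame $F$ for $\varepsilon=I$ with the same mean in every model. The formalism therefore covers every quantity that has a tame unbiased estimator.

#### 4.2.2 Statistical uncertainties

Put $C(x)=\int pp^Tg_{\theta(x)}\,dy$. Regard the kernel $F_k((x_1,n_1),\dots,(x_k,n_k))$ of the ideal sample as a vector $F_k(x_1,\dots,x_k)$ indexed by $(n_1,\dots,n_k)$.

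**Theorem 2.** *The variance of the sStatistic is*

$$\operatorname{Var}{}_sF=\sum_{k\ge1}\frac1{k!}\int F_k^T\,\big[C(x_1)\otimes\cdots\otimes C(x_k)\big]\,F_k\ d\mu^k . \tag{9}$$

*It is estimated without bias by*

$$Q=\sum_{\emptyset\ne S\subset\omega}(-1)^{|S|+1}\Big[\sum_{S'\subset S}(-1)^{|S'|}\,{}_sF(\omega\setminus S')\Big]^2 . \tag{10}$$

*If $C(x)\preceq\rho\operatorname{diag}(\varepsilon\theta(x))$ for $\mu$-almost all $x$, with $0\le\rho\le1$, then $\operatorname{Var}{}_sF\le\rho\operatorname{Var}F$.*

*Proof.* Adding one event in Eq. (7) gives

$$D_{(x,y)}\,{}_sF=\sum_{n=1}^mp_n(x,y)\ {}_s\big(D_{(x,n)}F\big).$$

Differences of tame statistics are tame. Iterating and applying Theorem 1 therefore gives

$$({}_sF)_k=\sum_{n_1,\dots,n_k=1}^m\ \prod_{j=1}^kp_{n_j}(x_j,y_j)\ F_k\big((x_1,n_1),\dots,(x_k,n_k)\big). \tag{11}$$

Insert this in Eq. (3) and integrate over the $y_j$ to obtain Eq. (9).

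Under the condition on $C$, the tensor product is at most $\rho^k\bigotimes_j\operatorname{diag}(\varepsilon\theta(x_j))$. Comparison with Eq. (3) for the ideal sample gives the last assertion.

Let $b_k$ be the $k$-th term of Eq. (9). Tameness gives $|F_k|\le(2A)^k\,\mathbb EA^{|\xi|+1}$ in each entry, so $\sum_k2^kb_k<\infty$. The bracket in Eq. (10) is the difference of ${}_sF$ at $\omega\setminus S$, iterated over the points of $S$. By Eqs. (5) and (3), the sum of its squares over $|S|=j$ has mean $\sum_{k\ge j}\binom kjb_k$. Since $\sum_{j=1}^k(-1)^{j+1}\binom kj=1$, it follows that $\mathbb EQ=\sum_kb_k$. ∎

For a histogram bin only the sets with $|S|=1$ contribute, and $Q$ is the sum of squared weights. The alternating expansion is due to Houdré and Pérez-Abreu [10]. Equation (11) identifies $F\mapsto{}_sF$ as a second quantization, a construction studied on Poisson space by Surgailis [11].

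#### 4.2.3 Optimality

The *neighbours* of a model are obtained by replacing $N_i\mathbf M_i$ with $(1+\eta_i(x))N_i\mathbf M_i$, where the $\eta_i$ are measurable and $|\eta_i|\le\frac12$.

**Theorem 3.** *Fix a model in which every $\theta_i(x)$ is positive, and take $p(x,y)=\varepsilon\mathcal P_{\theta(x)}(y)$. Let $T(\omega)$ be square integrable in this model and unbiased for $\mathbb EF(\xi)$ in all its neighbours. Then, in this model,*

$$\operatorname{Var}T=\operatorname{Var}{}_sF+\mathbb E\,(T-{}_sF)^2 .$$

*The minimum variance is thus Eq. (9) with $C(x)=\varepsilon\mathbf V(\theta(x))\varepsilon^T$, and ${}_sF$ is the only estimator attaining it, up to null sets.*

*Proof.* Following Barankin [12], the argument uses orthogonality to the likelihood ratios. Since $\mathbf V$ is bounded on the simplex, $p$ is square integrable in the model and in its neighbours. By Theorem 1, $U=T-{}_sF$ has mean zero in all of them.

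Put $h_\eta=\sum_i\theta_i\eta_if_i/g_\theta$. For a neighbour, $|h_\eta|\le\frac12$, and its likelihood ratio is

$$L_\eta=e^{-\int h_\eta\,d\Lambda}\prod_e\big(1+h_\eta(x_e,y_e)\big).$$

This is square integrable, with kernels $h_\eta^{\otimes k}$. Equation (3) gives

$$0=\mathbb E\,UL_\eta=\sum_k\frac1{k!}\int U_k\,h_\eta^{\otimes k}\,d\Lambda^k .$$

Replacing $\eta$ by $r\eta$ with $|r|\le1$ gives a power series that vanishes identically, so each term is zero. Let $\mathcal H$ be the closure in $L^2(\Lambda)$ of the $h_\eta$ with $\eta$ bounded. By homogeneity and polarization, the symmetric function $U_k$ is orthogonal to $\mathcal H^{\otimes k}$.

For bounded $\phi$, the function $\phi(x)p_n(x,y)$ equals $h_\eta$ with $\eta_i=\phi\,(\varepsilon\mathbf V(\theta))_{ni}/\theta_i$. Restricting $\phi$ to $\{\min_i\theta_i\ge\delta\}$ and letting $\delta\to0$ shows that $\phi p_n\in\mathcal H$.

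Each entry of $F_k$ is bounded. It is therefore an $L^2$ limit, for the finite measure $\bigotimes_jC_{n_jn_j}(x_j)\mu(dx_j)$, of sums of products of bounded functions. Equation (11) now gives $({}_sF)_k\in\mathcal H^{\otimes k}$. Hence $\mathbb E[U\,{}_sF]=0$ by Eq. (3). ∎

For linear statistics, such $x$-dependent weights are known from asymptotic efficiency theory [5]. Theorem 3 is exact, and the same weights serve for every tame $F$.

#### 4.2.4 The worst bounded statistic

Take a single output, $m=1$, and define

$$\Delta=\int\big(C(x)-\varepsilon\theta(x)\big)_+\,\mu(dx).$$

This is the expected excess of the squared weights over the weights, counted only in the regions of $x$ where that excess is positive.

**Theorem 4.** *For $m=1$ and $|F|\le1$, one has $\operatorname{Var}{}_sF\le\operatorname{Var}F+e^{4\Delta}-1$. Moreover,*

$$\sup_{|F|\le1}\mathbb E\,({}_sF)^2=e^{4\Delta}. \tag{12}$$

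*Proof.* Let $\sigma=(\varepsilon\theta)\mu$ be the intensity of $\xi$, and let $\beta=(C-\varepsilon\theta)_+\mu$. Then $C\mu\le\sigma+\beta$. Use Eq. (9), expand $(\sigma+\beta)^k$, and apply Eq. (3) to the differences of $F$:

$$\mathbb E({}_sF)^2\le\sum_{j,l\ge0}\frac1{j!\,l!}\iint F_{j+l}^2\,d\sigma^l\,d\beta^j=\sum_{j\ge0}\frac1{j!}\int\mathbb E\,(D_{x_1}\cdots D_{x_j}F)^2\,d\beta^j .$$

A difference of order $j$ is bounded by $2^j$. The right side is thus at most $\mathbb EF^2+e^{4\Delta}-1$, which gives both upper bounds.

For equality, let $W=\{C>\varepsilon\theta\}$ and $F=(-1)^{\xi(W)}$. Then ${}_sF=\prod_{x_e\in W}(1-2p(x_e,y_e))$. By Eq. (4), its second moment is $\exp\int_W(4C-4\varepsilon\theta)\,d\mu=e^{4\Delta}$. ∎

For a model with positive composition, Theorems 3 and 4 together give the exact cost of unbiased background subtraction:

$$\sup_{|F|\le1}\ \min_{T\ \text{unbiased}}\mathbb E\,T^2=\exp\Big(4\int\big(\varepsilon\mathbf V(\theta(x))\varepsilon^T-\varepsilon\theta(x)\big)_+\,\mu(dx)\Big), \tag{13}$$

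where unbiasedness is required in all neighbours.

### 4.3 Unknown composition

The weights of Theorem 3 depend on the true composition. Suppose now that one only knows that $\theta(x)\in\Theta$ for all $x$, where $\Theta$ is a closed convex subset of the simplex with non-empty interior relative to the simplex. Call such models *allowed*. Taking the whole simplex imposes no restriction. The decisive condition is

$$\boxed{\ \varepsilon\,\mathbf V(\theta)\,\varepsilon^T\preceq\operatorname{diag}(\varepsilon\theta)\quad\text{for all }\theta\text{ in the interior of }\Theta\ } \tag{14}$$

It says that the covariance bound for estimating the ideal yields does not exceed their Poisson covariance.

**Theorem 5.**

*(i) Assume Eq. (14). For every statistic $F$ with values in a separable Hilbert space, there is a function $T(\omega)$, built from $F$, $f$, $\varepsilon$ and $\Theta$ alone, such that*

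$$\mathbb ET=\mathbb EF,\qquad\mathbb E\|T-v\|^2\le\mathbb E\|F-v\|^2\quad\text{for all }v,$$

*in every allowed model with $\mathbb E\|F\|^2<\infty$. For $m=1$ one may take $T={}_sF$, with a single weight $p(y)$ for all $F$.*

*(ii) Assume that Eq. (14) fails and that $x$ has infinitely many possible values. For every $\delta>0$ there is a finite list of allowed models with the following two properties. A rule based on $\xi$ names the true model with probability at least $1-\delta$, whichever it is. Every rule based on $\omega$ names it with probability at most $\delta$, on average over the list.*

When $\Theta$ is the whole simplex, Eq. (14) is a form of the Makur–Polyanskiy criterion for $y$ to be *less noisy* than the ideal selection, in the sense of Körner and Marton [13]. That order compares divergences and is known to tensorize [14]. Part (i) supplies one estimator with the exact mean in all models at once. The use of minimax duality to construct estimators follows the spirit of [15].

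*Proof of (i). Step 1: one event.* Let $\mathcal L=L^2((f_1+\dots+f_K)\,dy)$, and put $(\varepsilon\theta)_0=\sum_i\varepsilon_{0i}\theta_i$. The claim is that every $a=(a_0,\dots,a_m)$ has some $w_a\in\mathcal L$ with

$$\int w_af_i\,dy=\sum_{n=0}^ma_n\varepsilon_{ni}\ \ \text{for all }i,\qquad\int w_a^2g_\theta\,dy\le\sum_{n=0}^ma_n^2(\varepsilon\theta)_n\ \ \text{for all }\theta\in\Theta. \tag{15}$$

Adding one constant to $w_a$ and to all the $a_n$ preserves Eq. (15). So assume $a_0=0$ and regard $a$ as a vector in $\mathbb R^m$. On the closed affine set $\{w\in\mathcal L:\int wf=\varepsilon^Ta\}$, put

$$G(w,\theta)=\int w^2g_\theta\,dy-a^T\operatorname{diag}(\varepsilon\theta)\,a .$$

By Eqs. (2) and (14), $\inf_wG(w,\theta)\le0$ in the interior of $\Theta$. This infimum is finite and concave in $\theta$. Concavity along a segment towards an interior point extends the inequality to the boundary.

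The function $G$ is convex and continuous in $w$ and affine in $\theta$, and $\Theta$ is compact and convex. Under these conditions Sion's minimax theorem [16] gives

$$\inf_w\max_\theta G=\max_\theta\inf_wG\le0 .$$

The function $\max_\theta G$ is convex and continuous. It tends to infinity with $\|w\|_{\mathcal L}$, because $\Theta$ contains a positive vector. Its infimum is therefore attained, which proves Eq. (15).

The choice of $w_a$ can be made measurable. The solutions of Eq. (15) form a non-empty closed set. By weak compactness, the set of $a$ having a solution in a given closed ball is closed. Since $\mathcal L$ is separable, the set of $a$ having a solution in a given open set is Borel. These are the hypotheses of the Kuratowski–Ryll-Nardzewski theorem [17], which provides a Borel selection $a\mapsto w_a$. Take a jointly measurable version of $w_a(y)$.

*Step 2: all events.* List the events in random order and condition on $N$ and $x_1,\dots,x_N$. The $y_e$ are then independent with densities $g_{\theta(x_e)}$. The ideal labels $n_e\in\{0,\dots,m\}$ are independent with laws $((\varepsilon\theta(x_e))_n)_n$. Only these two marginal laws matter, so take the two families independent of each other.

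Suppose first that $F$ is real, and let $T_0(n_1,\dots,n_N)$ be its value for the given labels. Define recursively

$$T_e(y_1,\dots,y_e,n_{e+1},\dots,n_N)=w_a(y_e),\qquad a_n=T_{e-1}(y_1,\dots,y_{e-1},n,n_{e+1},\dots,n_N).$$

Apply Eq. (15) with all other arguments held fixed. It shows that $T_e$ has the same mean as $T_{e-1}$ and no larger second moment. The last function $T_N$ depends only on the observed events.

Let $T$ be the average of $T_N$ over the orderings. Jensen's inequality and integration over $N$ and the $x_e$ give $\mathbb ET=\mathbb EF$ and $\mathbb ET^2\le\mathbb EF^2$. These imply the assertion for every $v$.

For a Hilbert-valued $F$, apply the construction to each coordinate in an orthonormal basis. The squares of the resulting coordinates are almost surely summable by the second-moment bound; set $T=0$ otherwise.

For $m=1$, let $p=w_{(0,1)}$ and choose $w_a=a_0(1-p)+a_1p$. The recursion then produces Eq. (7). ∎

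*Proof of (ii).* There are an interior point $\theta$ and a vector $a\in\mathbb R^m$ with

$$v:=a^T\varepsilon\mathbf V(\theta)\varepsilon^Ta\ >\ u:=a^T\operatorname{diag}(\varepsilon\theta)\,a .$$

Since $\varepsilon^Ta\ne0$ and $\theta$ is positive, $u>0$. For an integer $J\ge2$, put

$$R=v/u>1,\qquad d=\mathbf V(\theta)\varepsilon^Ta,\qquad\lambda=\Big(\frac{2\ln J}{v\sqrt R}\Big)^{1/2}.$$

Choose $J$ distinct control values. The reference model $P_0$ places the vector of yields $L\theta$ at each of them. Model $P_j$ changes the yields at the $j$-th value to $L\theta+\lambda\sqrt L\,d$. For large $L$, all these models are allowed. The limits below take $L\to\infty$ first and then $J\to\infty$.

From the ideal sample, let $\xi_{kn}$ be the count of output $n$ at the $k$-th value, and put

$$Z_k=\frac{\sum_na_n\xi_{kn}-L\,a^T\varepsilon\theta}{\sqrt{Lu}} .$$

Under $P_j$, the $Z_k$ converge to independent normal variables of variance one. Their means are zero for $k\ne j$, and $\lambda v/\sqrt u=R^{1/4}\sqrt{2\ln J}$ for $k=j$. In this limit, the chance that some $Z_k$ with $k\ne j$ exceeds $R^{1/8}\sqrt{2\ln J}$ is at most $J^{1-R^{1/4}}$. The chance that $Z_j$ exceeds it tends to one. The largest $Z_k$ therefore identifies $j$ with probability tending to one.

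For the observed sample, put $h=d\cdot f/g_\theta$. This function is bounded and $\int h^2g_\theta=v$. The log-likelihood ratio of $P_j$ to $P_0$ is

$$\ell_j=\sum_{e\text{ at value }j}\ln\Big(1+\frac{\lambda h(y_e)}{\sqrt L}\Big)-\lambda\sqrt L\int hg_\theta\,dy .$$

Under $P_j$, its mean tends to $\lambda^2v/2=\ln J/\sqrt R$ and its variance to $2\ln J/\sqrt R$. By Chebyshev's inequality, $P_j(\ell_j>\ln(\delta J/2))\le\delta/2$ for large $J$ and then large $L$. Any rule, randomized or not, thus satisfies

$$P_j(\text{the rule says }j)\le\frac\delta2+\frac{\delta J}2\,P_0(\text{the rule says }j).$$

The average over $j=1,\dots,J$ is at most $\delta$. ∎

### 4.4 Implementation

For a single output, the procedure is as follows.

1. Choose $\Theta$, and efficiencies $\varepsilon$ that satisfy Eq. (14).
2. Find $p(y)$ with $\int pf^T=\varepsilon$ and $\int p(1-p)g_\theta\ge0$ for all $\theta\in\Theta$. This is Eq. (15) for $a=(0,1)$, a convex problem that does not involve the data.
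3. Evaluate Eq. (7) and, for tame $F$, the variance estimate of Eq. (10).

Equation (7) has $2^N$ terms, and no fast algorithm is claimed for general $F$. It simplifies when $F=G(\sum_e\phi(x_e))$, with $\phi$ taking bounded non-negative integer values:

$${}_sF=\sum_kG(k)\,[z^k]\prod_e\big(1-p(y_e)+p(y_e)z^{\phi(x_e)}\big).$$

Here $[z^k]$ denotes the coefficient of $z^k$. The number of operations is polynomial in $N$, and remains so for a function of any fixed number of such sums.

### 4.5 Illustrations

**An empty bin.** Take $m=1$, and let $F$ indicate that the ideal sample has no event in a given bin. Then ${}_sF=\prod_{e\in\text{bin}}(1-p(x_e,y_e))$. Let $s$ and $c$ be the expected sums of the weights and of the squared weights in the bin. Equation (4) gives

$$\mathbb E\,{}_sF=e^{-s},\qquad\operatorname{Var}{}_sF=e^{-2s}(e^c-1),\qquad\operatorname{Var}F=e^{-2s}(e^s-1).$$

Nothing is lost precisely when $c\le s$.

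**Background suppression with no prior knowledge.** Let $w$ be the first component of any $\mathcal P_\theta$, and let $B=\sup|w|\ge1$. For $0<r\le1$, take

$$t=r/B^2,\qquad\varepsilon=t\,(1,r,\dots,r),\qquad p=t\,\big(r+(1-r)w\big).$$

Then $\int pf^T=\varepsilon$ and $\int p^2f_i\le t^2B^2=tr\le\varepsilon_{1i}$. By Eq. (2), condition (14) holds on the whole simplex. The signal-to-background ratio can thus be raised by any factor $1/r$, at signal efficiency $r/B^2$, in every model.

### 4.6 Application: the equivalent number of pure events

Take $\varepsilon=(t,0,\dots,0)$ with $t>0$. Suppose that the local ratio of species $i$ to the signal never exceeds $\kappa_i>0$. Thus $\Theta=\{\theta:\theta_i\le\kappa_i\theta_1\}$, with $\kappa_1=1$. Condition (14) reads $t\,\mathbf V_{11}(\theta/\theta_1)\le1$. By monotonicity and continuity, it is equivalent to

$$t\le t_*=1/\mathbf V_{11}(\kappa).$$

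A suitable weight is $p=t\,(\mathcal P_\kappa)_1$, a rescaled ordinary sWeight, because $\int p^2g_\theta\le\theta_1t^2\mathbf V_{11}(\kappa)\le t\theta_1$.

In the sense of Theorem 5, the mixed sample therefore replaces a pure Poisson sample of mean size $t_*N_1$ for every statistic, and the fraction $t_*$ cannot be increased. When $N_i=\kappa_iN_1$, this size is $N_1^2/\mathbf V_{11}(N_1,\dots,N_K)$. That is the population value of the familiar ratio $(\sum w)^2/\sum w^2$. Evaluated at the least favourable composition, the ratio is thus exact for nonlinear analyses as well.

Without a bound on the local background, the answer changes in order of magnitude. Let $\bar N=\sum_iN_i$ and $p=tw$, with $w$ and $B$ as in Section 4.5. For $|F|\le1$, Eq. (9) gives

$$\operatorname{Var}{}_sF\le\exp(4t^2B^2\bar N)-1$$

in every model. Hence $t\sqrt{\bar N}\to0$ suffices to estimate $\mathbb EF$ consistently.

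This condition is also necessary, even for biased estimators, when $\chi=\int f_1^2/f_2<\infty$. Place $\bar N/2$ signal events at one control value and $\bar N/2$ events of species 2 at another. Form a second model by adding $\sqrt{\bar N}$ signal events at the second value.

By Eq. (4), the likelihood ratio has second moment $e^{2\chi}$. Events of vanishing probability in the first model therefore have vanishing probability in the second. Yet the chance that $\xi$ contains the second value is $0$ in one model and $1-e^{-t\sqrt{\bar N}}$ in the other. No estimator of this chance is consistent in both unless $t\sqrt{\bar N}\to0$.

## 5 Conclusion

Using the sWeights as if they were sorting probabilities reproduces the mean of every tame statistic of the separated samples. The variance is known exactly, and it is minimal when the weights match the true positive composition. When the composition is only confined to a convex set, the covariance matrix of [1] determines, through Eq. (14), which ideal selections the mixed sample can replace.

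The results assume known discriminating shapes. The variance statements do not cover weights fitted on the same events, and the general formula can be exponentially costly to evaluate.

## Appendix A. Pedagogical example: cut and count

Take the two-species example of [1] on $y\in[0,1]$. The signal is uniform on $[y_0,1]$ and the background is uniform on $[0,1]$. Let $\Theta$ be the whole simplex and $\varepsilon=(\varepsilon_s,\varepsilon_b)$.

By Eqs. (2) and (15), condition (14) holds exactly when some weight has $\int p^2f_1\le\varepsilon_s$ and $\int p^2f_2\le\varepsilon_b$. Averaging $p$ over each of the two intervals preserves Eq. (6) and does not increase these integrals. It is therefore enough to consider

$$p=\varepsilon_s\ \text{ for }y\ge y_0,\qquad p=\frac{\varepsilon_b-(1-y_0)\varepsilon_s}{y_0}\ \text{ for }y<y_0 .$$

The first inequality always holds. The second becomes

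$$(1-y_0)(\varepsilon_s-\varepsilon_b)^2\le y_0\,\varepsilon_b(1-\varepsilon_b).$$

For $y_0=\frac12$, the values $p=\frac25$ and $p=-\frac15$ give $\varepsilon_s=40\%$ and $\varepsilon_b=10\%$, with equality. Every square-integrable statistic of such a selection is matched in mean with no larger variance, whatever the yields and control distributions. Any cut that keeps $40\%$ of the signal keeps at least $20\%$ of the background.

The price is that ${}_sF$ may leave the range of $F$, and this cannot be avoided. Suppose that $T\in[0,1]$ were unbiased in every model for the probability that $\xi$ is non-empty. Concentrate the model at one value $x$ and let the yields tend to zero. The terms of order zero and one give $T(\emptyset)=0$ and $\int T(\{(x,y)\})f(y)^T\,dy=\varepsilon$. The value of $T$ on a single event would then be a cut with efficiencies $\varepsilon$.

## Appendix B. Extension to tests and other losses

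Consider a loss of the form $\ell(d,d')=\|\varphi(d)-\varphi(d')\|^2$, where $\varphi$ maps the decisions measurably into a separable Hilbert space. Examples include:

- the error of naming a wrong hypothesis, with the $\varphi(d)$ orthogonal and of squared norm $\frac12$;
- the squared Hellinger distance between densities, with $\varphi(d)=\sqrt d$;
- the $L^1$ distance between densities, with $\varphi(d)$ the indicator of the region under the graph of $d$.

**Corollary.** *Assume Eq. (14). For every rule $\hat d(\xi)$ and every $\delta>0$, there is a rule $\tilde d(\omega)$ such that, in every allowed model and for every decision $d_*$,*

$$\mathbb E\,\ell(\tilde d,d_*)\le4\,\mathbb E\,\ell(\hat d,d_*)+\delta .$$

*If there are finitely many decisions, one may take $\delta=0$.*

*Proof.* Apply Theorem 5(i) to $F=\varphi(\hat d)$ to obtain $T$. Fix a sequence of decisions whose images are dense in the range of $\varphi$. Let $\tilde d$ be the first of them for which $\|\varphi(\tilde d)-T\|^2$ is within $\delta/2$ of its infimum. Then

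$$\ell(\tilde d,d_*)\le2\|\varphi(\tilde d)-T\|^2+2\|T-\varphi(d_*)\|^2\le4\|T-\varphi(d_*)\|^2+\delta .$$

Take expectations. If $\mathbb E\|F\|^2=\infty$, the claimed bound is trivial. With finitely many decisions the infimum is attained. ∎

Under Eq. (14), every test on the ideal sample thus has a counterpart on the mixed sample with at most four times its error probabilities. When Eq. (14) fails and $x$ has infinitely many possible values, Theorem 5(ii) shows that no finite factor suffices for choosing among finitely many hypotheses.
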